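# The Time Needed to Switch Between Linear Negative Imaginary Controllers with Different DC Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem of Shi, Petersen and Vladimirov for switched negative imaginary (NI) systems requires that the storage function never increase at a switch. For stable linear modes, this means that the DC gain can never be lowered. We determine the cost of removing this restriction in single-input single-output linear loops, when each change of mode follows a fixed switching pattern and changes may be repeated after arbitrary rests. The plant is an unknown strictly proper time-invariant NI system of any order, with gain at most one on the frequency band $[0,\varepsilon]$. Fix a switched linear controller which is exponentially stable under arbitrary switching. We prove that patterns which connect two modes with different DC gains, and preserve stability for all such plants, must last at least
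$$\Big(\frac2\pi-o(1)\Big)\frac1\varepsilon\,\log\frac1\varepsilon\,\log\log\frac1\varepsilon\qquad(\varepsilon\to0).$$
For any two distinct DC gains in $(0,1)$, rapid switching between two first-order output strictly NI modes attains this bound, including its constant. If the plant may itself be a switched NI system, then for small $\varepsilon$ no patterns of any length work for this two-mode controller.

## 1. Introduction

Negative imaginary (NI) systems theory provides robust controllers for flexible structures with colocated force actuators and position sensors. Its basic result decides the stability of a positive feedback loop from the DC loop gain (Lanzon and Petersen, 2008; Xiong et al., 2010). The theory has been extended to time-varying systems satisfying a dissipation inequality (Kurawa et al., 2021), to time-invariant loops with different properties on different frequency bands (Khong and Lanzon, 2025), and to the shaping of storage functions by time-invariant static feedback (Shi and Manchester, 2026).

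Switched NI systems were introduced by Shi et al. (2023). Their definition asks that every mode be NI and that the storage functions be nonincreasing along the switching sequence. The second condition excludes moving back and forth between two controllers with different DC gains, even when each controller stabilizes every plant of interest.

Several general methods address such switching. For a known plant, one can use a dwell time (Liberzon, 2003) or choose suitable controller realizations (Hespanha and Morse, 2002). One can also bound the rate of variation of a gain (Freedman and Zames, 1968; Megretski and Rantzer, 1997). These methods give sufficient conditions in terms of a plant model or a stability margin. An NI plant, however, may have any number of undamped resonances, and the closed-loop poles may be arbitrarily close to the imaginary axis.

In this paper, the controller moves between two modes by playing a fixed switching pattern, which we call a changeover. All systems are linear and single-input single-output, and switching depends on time only. The DC gain bound on the NI plant is assumed to hold on a band $[0,\varepsilon]$. The controller is fixed while $\varepsilon\to0$. With $L=\log(1/\varepsilon)$, we prove the following.

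1. Suppose the controller is exponentially stable under arbitrary switching and the two modes have different DC gains. Changeovers which can be repeated safely for all time-invariant plants last at least $(2/\pi-o(1))\,\varepsilon^{-1}L\log L$ (Theorem 1).
2. A first-order controller with two modes attains this bound (Theorem 2). A single switch followed by a dwell time needs at least order $\varepsilon^{-2}$ (Corollary 1).
3. For the same controller and a second-order switched NI plant, no changeover is safe (Theorem 3). Thus, in the generality of Shi et al. (2023), the condition on the storage functions cannot be replaced by slow changeovers.

To our knowledge, neither the lower bound nor the matching construction was known.

Several ideas come from other fields. Exponentially small excitation under slow analytic variation is familiar from adiabatic theory (Nenciu, 1993), and we follow Martinez (1994) in viewing it as tunnelling in the frequency variable. Elgart and Hagedorn (2012) give sufficient running times for Gevrey schedules of finite duration. Our power balance is of the type found by Manley and Rowe (1956). Double exponential profiles, and their optimality among functions analytic in a strip, are known from numerical integration (Takahasi and Mori, 1974; Sugihara, 1997). The main new step is a converse: robust stability forces a smoothed gain schedule to have a controlled analytic extension to a strip of the optimal width.

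Section 2 recalls the NI properties, and Section 3 formulates the problem. Section 4 proves the two bounds. Section 5 gives the example with a switched plant, and Section 6 concludes.

**Notation:** We write $j=\sqrt{-1}$, and logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on the controller and may change from line to line. The same dependence applies to $O(\cdot)$ and to the phrase "for small $\varepsilon$". Inner products are linear in the first argument.

## 2. Preliminaries

**Definition 1** (Shi et al., 2023). A system with state $x$, input $u$ and output $y$ is NI if it has a $C^1$ storage function $V\ge0$, with $V(0)=0$, such that $\dot V\le u\dot y$ along all trajectories. It is output strictly NI (OSNI) if $\dot V\le u\dot y-\delta\dot y^2$ for some $\delta>0$. A switched system is switched NI if each mode $i$ is NI with a storage function $V_i$, and $V_{i'}\le V_i$ everywhere whenever a switch from $i$ to $i'$ occurs.

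**Definition 2** (Xiong et al., 2010). A strictly proper real-rational function $G$ is NI if:

1. it has no poles at the origin or in $\operatorname{Re}s>0$;
2. $\operatorname{Im}G(j\omega)\le0$ whenever $\omega>0$ and $j\omega$ is not a pole;
3. every pole $j\omega_*$ with $\omega_*>0$ is simple, and $\lim_{s\to j\omega_*}j(s-j\omega_*)G(s)\ge0$.

We denote by $\mathcal N_\varepsilon$ the set of such functions with $|G(j\omega)|\le1$ for $|\omega|\le\varepsilon$.

Time-invariant plants are taken in minimal realizations. Finite sums of terms $b/(s^2+2\gamma s+\Omega^2)$, with $b,\Omega>0$ and $\gamma\ge0$, are NI. We use the following case of the NI stability theorem.

**Lemma 1** (Xiong et al., 2010). *If $G$ is NI, $\tau,r>0$ and $G(0)<r$, then the positive feedback interconnection of $G$ and $1/(\tau s+r)$ is internally stable.*

## 3. Switched NI controllers with different DC gains

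Consider a plant with input $u$ and output $y$, in positive feedback with the controller
$$\dot x=A_\sigma x+B_\sigma y,\qquad u=h^Tx. \tag{1}$$
The switching signal $\sigma$ takes values in a finite set $\mathcal I\supseteq\{0,1\}$. It is right continuous and has finitely many jumps on bounded intervals.

**Assumption I:** There are $C,\alpha>0$ such that, for every $\sigma$, the transition matrix of $\dot x=A_\sigma x$ from time $s$ to time $t\ge s$ has norm at most $Ce^{-\alpha(t-s)}$.

**Assumption II:** The DC gains $k_i=-h^TA_i^{-1}B_i$ satisfy $k_0\ne k_1$.

Definition 1 does not allow such a controller to go from mode 0 to mode 1 and back, by the following lemma.

**Lemma 2.** *Suppose modes $i$ and $i'$ of (1) have Hurwitz state matrices and are NI with storage functions $V_{i'}\le V_i$. Then $k_{i'}\ge k_i$.*

*Proof.* In mode $i$ with constant input $\bar y$, the function $V_i(x)-\bar yh^Tx$ is nonincreasing along trajectories. All trajectories converge to $\bar yx_*$, where $x_*=-A_i^{-1}B_i$, so this point is a global minimizer. Hence $\nabla V_i(\bar yx_*)=\bar yh$, and integration in $\bar y$ gives $V_i(x_*)=k_i/2$. Therefore $\min_x(V_i(x)-h^Tx)=-k_i/2$. The same formula holds for $i'$. ∎

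Our main example is
$$\dot u=-r_\sigma u+y,\qquad \sigma\in\{0,1\},\quad r_0,r_1>1,\quad r_0\ne r_1. \tag{2}$$
It satisfies Assumptions I and II with $k_i=1/r_i$. Each mode is OSNI, since $V_i=r_iu^2/2$ gives $\dot V_i=y\dot u-\dot u^2$. By Lemma 1, each mode stabilizes every plant in $\mathcal N_\varepsilon$.

**Definition 3.** A *changeover rule of length $T>0$* is a pair of patterns $\sigma_\uparrow,\sigma_\downarrow:[0,T)\to\mathcal I$, each with finitely many jumps. A switching signal *follows the rule* if it consists of a rest in mode 0, the pattern $\sigma_\uparrow$, a rest in mode 1, the pattern $\sigma_\downarrow$, and so on. Each rest may have any length in $[0,\infty]$. The rule is *safe for $\mathcal N_\varepsilon$* if the closed loop is asymptotically stable for every $G\in\mathcal N_\varepsilon$ and every signal following the rule.

A rule may depend on $\varepsilon$, and it may use intermediate modes and arbitrarily rapid switching.

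The theorems and corollaries are stated in the original time. **All remaining lemmas and proofs use the scaled time $\varepsilon t$.** In scaled time, the plant class is $\mathcal N_1$, the left sides of (1) and (2) become $\varepsilon\dot x$ and $\varepsilon\dot u$, and lengths are multiplied by $\varepsilon$. Throughout, $L=\log(1/\varepsilon)$.

## 4. Stability of the interconnection under repeated changeovers

### 4.1 A lower bound

The destabilizing plants will have two undamped resonances outside the band $[-1,1]$. Further resonances couple them through a chain of frequencies that crosses the band. The first lemma shows that the chain can be chosen so that different routes do not cancel. It uses a walk expansion of a matrix inverse (see, e.g., Malioutov et al., 2006).

**Lemma 3.** *Let $S$ be a Hermitian matrix indexed by $0,\dots,m$, with $m\ge1$ and $\|S\|\le1$. Let $\lambda=(12m)^{-2}$. There is a real diagonal matrix $D$, with $\|D\|\le\lambda$ and $D_{00}=D_{mm}=0$, such that $M=S(I-DS)^{-1}$ satisfies*
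$$|M_{0m}|\ge\lambda^m\prod_{i=1}^m|S_{i-1,i}|.$$

*Proof.* We may assume that the product is nonzero. Give the edge $(i,i')$ the weight $\lambda|S_{ii'}|$, and give a walk the product of its edge weights. Let $0=p_0,\dots,p_\ell=m$ be a simple path of largest weight. Let $d_i$ be the weight of its first $i$ edges, with $d_0=1$. Maximality gives $d_\ell\ge\lambda^m\prod_i|S_{i-1,i}|$ and
$$\lambda|S_{p_ip_{i'}}|\le d_{i'}/d_i\le\lambda^{i'-i}\qquad(i<i').$$
Since the weights are symmetric, it follows that
$$\lambda|S_{p_ip_{i+q}}|\,\frac{d_i}{d_{i+q}}\le b_q:=\begin{cases}1,&q\ge1,\\ \lambda,&q=0,\\ \lambda^{2|q|},&q<0.\end{cases} \tag{3}$$

Set $D_{p_ip_i}=\lambda s_i$ for $0<i<\ell$, with independent uniform signs $s_i$, and set all other entries to zero. Expand $M=S+SDS+\cdots$. The expectation of $s_1\cdots s_{\ell-1}\lambda M_{0m}$ is a sum over walks from $p_0$ to $p_\ell$ whose intermediate vertices are $p_1,\dots,p_{\ell-1}$, each visited an odd number of times. The modulus of each term is the weight of its walk. These walks have $n\ge\ell$ steps, and the chosen path is one of them.

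Put $\mu=1/(12m)$, so that $\lambda=\mu^2$. Then
$$\sum_{q\in\mathbb Z}b_q\mu^{q-1}=\frac1{1-\mu}+\mu+\frac{\mu^2}{1-\mu^3}\le1+3\mu .$$
A walk with steps $q_1,\dots,q_n$ has $\sum_i(q_i-1)=\ell-n$. By (3), its weight is at most $d_\ell\,\mu^{n-\ell}\prod_i b_{q_i}\mu^{q_i-1}$. The total weight is therefore at most
$$d_\ell\sum_{n\ge\ell}\mu^{n-\ell}(1+3\mu)^n\le\frac{48}{43}e^{1/4}d_\ell<\frac32d_\ell .$$
The chosen path contributes $d_\ell$, so the expectation has modulus at least $d_\ell/2$. Some choice of signs gives $|M_{0m}|\ge d_\ell/(2\lambda)\ge d_\ell$. ∎

Next, we realize such a diagonal matrix approximately by an NI function of small gain.

**Lemma 4.** *Let $\Lambda=\nu+(2\pi/P)\mathbb Z$ be disjoint from $-\Lambda$. Let $f:\Lambda\to[-1/16,1/16]$ have finite support, and let $\delta>0$. There is an NI function $G_1$, with all poles in $\operatorname{Re}s<0$, such that*
$$\sup_{\omega\in\mathbb R}|G_1(j\omega)|<\tfrac12,\qquad\sup_{\omega\in\Lambda}|G_1(j\omega)-f(\omega)|\le\delta .$$

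*Proof.* Let $n$ be a large integer. For $\omega_*$ in the support of $f$, put $d=n/(4f(\omega_*))$ and
$$Q_\gamma(s)=\frac{\gamma|\omega_*|/2}{s^2+2\gamma s+(|\omega_*|+\gamma d)^2}.$$
As $\gamma\downarrow0$, the peak gain of $Q_\gamma$ tends to $1/4$. Also, $Q_\gamma(j\omega)\to0$ uniformly outside any neighbourhood of $\pm\omega_*$, and in particular on $\Lambda\setminus\{\omega_*\}$. Finally,
$$Q_\gamma(j\omega_*)\to\frac1{4(d+j\operatorname{sgn}\omega_*)}.$$
The sum of at most $n$ copies of this limit has modulus at most $1/16$. The sum of exactly $n$ copies tends to $f(\omega_*)$ as $n\to\infty$.

Fix $n$ so that this last error is below $\delta/2$ for every $\omega_*$. Add $n$ terms for each $\omega_*$, one at a time, taking each new $\gamma$ sufficiently small. Before an addition, the sum has peak gain below $1/2$ and modulus below $1/8$ near $\pm\omega_*$. The peak gain therefore remains below $1/2$ after the addition. The total further error on $\Lambda$ can be kept below $\min(\delta/2,1/32)$. ∎

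For a signal $\sigma$ defined on $\mathbb R$, the input-output map of the controller is
$$(Ky)(t)=\int_0^\infty g(t,s)y(t-s)\,ds,\qquad |g(t,s)|\le\bar g(s):=\frac C\varepsilon e^{-\alpha s/\varepsilon}.$$
Here $g(t,s)$ depends only on $\sigma$ on $[t-s,t]$. Fix $\Gamma\ge1$, independent of $\varepsilon$, with $\int\bar g\le\Gamma$ and $\int s\bar g\le\Gamma\varepsilon$. We call $\kappa=K1$ the *effective gain*. It satisfies $|\kappa|\le\Gamma$.

**Lemma 5.** *Suppose Assumption I holds, $\sigma$ has period $P$, and the closed loop is asymptotically stable for all $G\in\mathcal N_1$. Let $\xi>0$ be a multiple of $2\pi/P$, and let $m$ be an integer with $m\xi>2$. Then the Fourier coefficient $\hat\kappa(\xi)=P^{-1}\int_0^P\kappa(t)e^{-j\xi t}dt$ satisfies*
$$|\hat\kappa(\xi)|\le144\,\Gamma m^2(20m\xi\varepsilon)^{1/m}. \tag{4}$$

*Proof.* We may take $\Gamma=1$, because a plant $G\in\mathcal N_1$ which destabilizes $K/\Gamma$ gives a plant $G/\Gamma\in\mathcal N_1$ which destabilizes $K$.

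Choose $\nu<-1$ such that $\nu+m\xi>1$ and $\Lambda=\nu+(2\pi/P)\mathbb Z$ is disjoint from $-\Lambda$. Put $\omega_i=\nu+i\xi$ for $0\le i\le m$, and note that $|\omega_i|\le m\xi$. We work in the Hilbert space of functions $v$ for which $e^{-j\nu t}v(t)$ has period $P$, with the mean square norm. The functions $e^{j\omega t}$, $\omega\in\Lambda$, form an orthonormal basis. The operator
$$(K[z]v)(t)=\int_0^\infty g(t,s)e^{-zs}v(t-s)\,ds$$
is holomorphic in $z$ near 0. It satisfies $\|K[0]\|\le1$ and $\|K[0]v-\kappa v\|\le\varepsilon\|\dot v\|$. For a transfer function $G$, let $G[z]$ be the diagonal operator with entries $G(z+j\omega)$.

Let $S$ and $S'$ be the compressions of multiplication by $\kappa$ and of $K[0]$ to the frequencies $\omega_0,\dots,\omega_m$. Both have norm at most 1, and $\|S'-S\|\le m\xi\varepsilon$. The matrix $S$ is Hermitian, with $|S_{i-1,i}|=|\hat\kappa(\xi)|$. Lemma 3 gives $D$ and a Hermitian matrix $M$ with
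$$\beta:=|M_{0m}|\ge(\lambda|\hat\kappa(\xi)|)^m.$$
Put $\eta=2m\xi\varepsilon$. To prove (4), it suffices to construct a destabilizing plant when $\beta\ge10\eta$.

*The chain.* The matrix
$$S'(I-DS')^{-1}-M=(I-S'D)^{-1}(S'-S)(I-DS)^{-1}$$
has norm less than $\eta$. By Lemma 4, choose $G_1$ so that $G_1[0]$ is close to $D$, extended by zero. The operator
$$N[z]=K[z](I-G_1[z]K[z])^{-1}$$
is holomorphic near 0. Let $N_e$ and $M_e$ be the $2\times2$ compressions of $N[0]$ and $M$ to $\omega_0,\omega_m$. If the approximation is close enough, then $\|N_e-M_e\|\le\eta$.

Let $Q(\zeta)=\operatorname{diag}(M_{00}-j\zeta,\ M_{mm}+j\zeta)$. Then $\det(Q(\zeta)-M_e)=\zeta^2-\beta^2$. On the circle $|\zeta-\beta|=\beta/2$, this has modulus at least $3\beta^2/4$. Replacing $M_e$ by $N_e$ changes it by at most $5\beta\eta+2\eta^2\le0.52\beta^2$. By Rouché's theorem, $\det(Q(\zeta)-N_e)$ has a zero inside the circle and none on it.

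*The two undamped resonances.* For small $\gamma>0$, define
$$G_2(s)=\sum_{i\in\{0,m\}}\frac{2\gamma|\omega_i|}{s^2+(|\omega_i|+\gamma M_{ii})^2}.$$
Since $|\omega_0|,|\omega_m|>1$, we have $G=G_1+G_2\in\mathcal N_1$ for small $\gamma$. As $\gamma\to0$, the operator $G_2[\gamma\zeta]$ tends in norm to $Q(\zeta)^{-1}\oplus0$, uniformly on $|\zeta-\beta|\le\beta/2$. Here we use $-\omega_0,-\omega_m\notin\Lambda$.

Consequently, $I-G_2[\gamma\zeta]N[\gamma\zeta]$ tends to a block triangular operator with diagonal blocks $I-Q(\zeta)^{-1}N_e$ and $I$. The determinant of its $2\times2$ Schur complement tends uniformly to $\det(Q-N_e)/\det Q$. By Rouché's theorem again, this determinant has a zero $\zeta$ in the disc for small $\gamma$.

Put $z=\gamma\zeta$, so that $\operatorname{Re}z>0$. There is $w\ne0$ with $w=G_2[z]N[z]w$. Then $v=(I-G_1[z]K[z])^{-1}w$ is nonzero and satisfies $v=G[z]K[z]v$. Take $y=e^{zt}v$ and $u=e^{zt}K[z]v$, and define the states by variation of constants from $-\infty$. This gives a nonzero complex solution of the closed loop which is multiplied by $e^{(z+j\nu)P}$ in each period. Its real or imaginary part is unbounded, a contradiction. ∎

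**Theorem 1.** *Suppose the controller (1) satisfies Assumptions I and II. For small $\varepsilon$, every changeover rule which is safe for $\mathcal N_\varepsilon$ has length at least*
$$\frac{2L}{\pi\varepsilon}\big(\log L-\log\log L-C\big).$$

*Proof.* Let $T$ be the scaled length of a safe rule. The proof has three parts.

*Part 1: the spectrum of one changeover.* Let $\kappa_\uparrow$ be the effective gain for the signal which equals 0 for $t<0$, equals $\sigma_\uparrow$ on $[0,T)$, and equals 1 afterwards. Then $\kappa_\uparrow=k_0$ for $t\le0$, and $|\kappa_\uparrow-k_1|\le2\Gamma e^{-\alpha(t-T)/\varepsilon}$ for $t\ge T$. The Fourier transform of $\dot\kappa_\uparrow$ is
$$\Phi_\uparrow(\xi)=k_1-k_0+j\xi\int_0^\infty(\kappa_\uparrow(t)-k_1)e^{-j\xi t}dt. \tag{5}$$
Define $\kappa_\downarrow$ and $\Phi_\downarrow$ in the same way for the reverse changeover.

Given $\xi>0$, consider the signal of period $P$ which starts $\sigma_\uparrow$ at time 0 and $\sigma_\downarrow$ at time $t_1$. Choose $t_1$, and then $P-t_1$, in $[T+1,\,T+1+2\pi/\xi]$ so that
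$$|\Phi_\uparrow(\xi)+e^{-j\xi t_1}\Phi_\downarrow(\xi)|\ge|\Phi_\uparrow(\xi)|,\qquad\xi P\in2\pi\mathbb Z .$$
All rests have length at least 1. Hence $\kappa$ is within $2\Gamma e^{-\alpha/\varepsilon}$ of $\kappa_\uparrow$ on $[0,t_1)$, and of $\kappa_\downarrow(\cdot-t_1)$ on $[t_1,P)$. Integration gives
$$j\xi P\hat\kappa(\xi)=\Phi_\uparrow(\xi)+e^{-j\xi t_1}\Phi_\downarrow(\xi)+O(\xi Pe^{-\alpha/\varepsilon}).$$
Apply Lemma 5 with $m=\lfloor2/\xi\rfloor+1$, for which $2<m\xi\le2+\xi$. We obtain
$$|\Phi_\uparrow(\xi)|\le C(T+1)\,m^2\varepsilon^{1/m}\qquad(0<\xi\le3). \tag{6}$$

*Part 2: analytic continuation.* We may assume $T\le L^2$. For $1/L\le\xi\le1$, we have $m\le3L$ and
$$\frac1m\ge\frac\xi{2+\xi}\ge\frac\xi2-\frac{\xi^2}4 .$$
Use (6) for $1/L\le|\xi|\le1$. For all other $\xi$, use $|\Phi_\uparrow(\xi)|\le C(1+L^2|\xi|)$, which follows from (5). In every case,
$$|\Phi_\uparrow(\xi)|e^{-L\xi^2}\le CL^4(1+|\xi|)\,e^{-L|\xi|/2-L\xi^2/2}.$$
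Let $\varphi$ be the centred Gaussian density of variance $2L$, and let $F=(\kappa_\uparrow*\varphi)'$. Its Fourier transform is $\Phi_\uparrow(\xi)e^{-L\xi^2}$. Thus $F$ is entire and
$$|F(t)|\le CL^4\qquad(|\operatorname{Im}t|\le L/2). \tag{7}$$

*Part 3: growth in the strip.* Let $J=(-L,\,T+1+L)$. Write $F=(\kappa_\uparrow-k_i)*\varphi'$, with $i=0$ to the left of $J$ and $i=1$ to the right. For small $\varepsilon$, this gives
$$|F(t)|\le2\Gamma\varphi(L)+Ce^{-\alpha/\varepsilon}\le e^{-L/4}\qquad(t\in\mathbb R\setminus J). \tag{8}$$
The values of $\kappa_\uparrow*\varphi$ at the endpoints of $J$ are $k_0+o(1)$ and $k_1+o(1)$. By Assumption II, some $t_*\in J$ therefore satisfies $|F(t_*)|\ge cL^{-2}$. Its distance $X$ from the nearer endpoint is at most $T/2+L+1$.

Translate, and reflect if necessary, so that this endpoint is 0 and $t_*=X$. The map $t\mapsto(e^{2\pi t/L}-1)^{1/2}$ takes the strip $|\operatorname{Im}t|<L/2$, slit along $(-\infty,0]$, onto the right half-plane. The two sides of the slit go to the segment $(-j,j)$. The harmonic measure of the slit at $X$ is thus
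$$\varpi=\frac2\pi\arcsin e^{-\pi X/L}\ge\frac2\pi e^{-\pi X/L}.$$
The two-constants theorem (Ransford, 1995) states that a holomorphic function bounded by $B$, and by $b$ on a boundary set of harmonic measure $\varpi$ at a point, is at most $b^\varpi B^{1-\varpi}$ in modulus at that point. From (7) and (8),
$$cL^{-2}\le CL^4\exp\Big(-\frac L{2\pi}e^{-\pi X/L}\Big).$$
Hence $X\ge(L/\pi)(\log L-\log\log L-C)$. Since $T\ge2X-2L-2$, the result follows on returning to the original time. ∎

**Corollary 1.** *Under Assumptions I and II and for small $\varepsilon$, the dwell time rule $\sigma_\uparrow\equiv1$, $\sigma_\downarrow\equiv0$ can be safe for $\mathcal N_\varepsilon$ only if its length is at least $c\,\varepsilon^{-2}$.*

*Proof.* For this rule, (5) gives $\Phi_\uparrow(3)=k_1-k_0+O(\varepsilon)$. Inequality (6) with $\xi=3$ and $m=1$ shows that the scaled length is at least $c/\varepsilon$. ∎

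### 4.2 A matching construction

We now work in $L^2(\mathbb R)$, with norm $\|\cdot\|$, and put
$$\|v\|_s^2=\frac1{2\pi}\int\max(1,|\omega|)^{2s}|\hat v(\omega)|^2d\omega .$$
For $G\in\mathcal N_1$, let $Gv$ have Fourier transform $G(j\omega)\hat v(\omega)$. Let $\mathcal D$ be the set of $v$ with $\|v\|_1<\infty$ and $Gv\in L^2$. The following estimate takes the place of a storage function.

**Lemma 6.** *Given $1<\rho\le R$, there is $c_0=c_0(\rho,R)>0$ with the following property. Let $0<\varepsilon\le1$ and $a>0$ satisfy $e^{-2a}\le c_0\varepsilon$. Let $q$ be real on $\mathbb R$ and holomorphic near the strip $|\operatorname{Im}t|\le a$, with $\operatorname{Re}q\ge\rho$ and $|q|\le R$ on the strip. Then, for all $G\in\mathcal N_1$ and $v\in\mathcal D$,*
$$\|\varepsilon\dot v+qv-Gv\|_{-1/2}\ge c_0\varepsilon\|v\|_{1/2}.$$

*Proof.* Write $Zv=\varepsilon\dot v+qv-Gv$ and $f=Zv$. Let $\Pi_-,\Pi_0,\Pi_+$ be the projections onto the frequency sets $(-\infty,-1)$, $[-1,1]$ and $(1,\infty)$. For real $b$ with $|b|\le a$, let $E_b$ be the Fourier multiplier $e^{b\omega}$, and let $q_b(t)=q(t-jb)$. A contour shift gives
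$$\langle qw,w'\rangle=\langle q_bE_bw,\,E_{-b}w'\rangle \tag{9}$$
for functions with compact spectrum. By approximation, (9) holds whenever $w,w',E_bw,E_{-b}w'\in L^2$.

Let $Z_b$ be the compression of $\varepsilon\,d/dt+q_b-G$ to the range of $\Pi_0$. It is bounded, and $\operatorname{Re}\langle Z_bw,w\rangle\ge(\rho-1)\|w\|^2$. Hence it is invertible, with $\|Z_b^{-1}\|\le1/(\rho-1)$. Define
$$v_\pm=\Pi_\pm v,\qquad w_\pm=v_\pm-Z_0^{-1}\Pi_0qv_\pm,\qquad w_0=Z_0^{-1}\Pi_0f .$$
Then $v=w_++w_-+w_0$ and $\Pi_0Zw_\pm=0$. By (9), we have $E_bZ_0=Z_bE_b$ and
$$E_{\mp a}w_\pm=(I-Z_{\mp a}^{-1}\Pi_0q_{\mp a})E_{\mp a}v_\pm .$$
With $C_1=1+R/(\rho-1)$, it follows that
$$\|E_{\mp a}w_\pm\|\le C_1e^{-a}\|v_\pm\|,\qquad\|w_\pm\|_{1/2}\le C_1\|v_\pm\|_{1/2}. \tag{10}$$

Since $q$ is real,
$$\operatorname{Im}\langle Zw_+,w_+\rangle=\frac1{2\pi}\int_{-1}^\infty\big(\varepsilon\omega-\operatorname{Im}G(j\omega)\big)|\hat w_+|^2d\omega .$$
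The factor in parentheses is at least $\varepsilon\omega$ for $\omega>0$, by the NI property. On $[-1,0]$ it is at least $-2$, and there $e^{-a\omega}\ge1$. Using (10), and arguing symmetrically for $w_-$, we obtain
$$\pm\operatorname{Im}\langle Zw_\pm,w_\pm\rangle\ge\varepsilon\|v_\pm\|_{1/2}^2-2C_1^2e^{-2a}\|v_\pm\|^2 .$$
For the cross terms, the identity $\Pi_0Zw_\mp=0$, together with (9) and (10), gives
$$|\langle Zw_\mp,w_\pm\rangle|=|\langle qw_\mp,v_\pm\rangle|\le RC_1e^{-2a}\|v_+\|\|v_-\| .$$
Put $Y^2=\|v_+\|_{1/2}^2+\|v_-\|_{1/2}^2$. If $c_0$ is small enough, then
$$\frac\varepsilon2Y^2\le\operatorname{Im}\langle Z(w_++w_-),\,w_+-w_-\rangle=\operatorname{Im}\langle f-qw_0,\,v_+-v_-\rangle\le C_1\|f\|_{-1/2}\,Y .$$
Finally, $\|v\|_{1/2}\le2C_1Y+\|f\|_{-1/2}/(\rho-1)$. The claim follows after decreasing $c_0$. ∎

**Theorem 2.** *For the controller (2) and small $\varepsilon$, there is a changeover rule which is safe for $\mathcal N_\varepsilon$ and has length at most*
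$$\frac{2L}{\pi\varepsilon}\big(\log L+C\log\log L\big).$$
*For each $G\in\mathcal N_\varepsilon$, the closed loop is exponentially stable under every signal following this rule.*

*Proof.* Choose $\eta\in(0,1)$ and $\rho>1$ so that $r_0+(r_1-r_0)x\ge\rho$ for $x\in[-\eta,1+\eta]$. Let $R=r_0+2|r_1-r_0|$, and take $c_0$ from Lemma 6. Set
$$a=\frac12\log\frac1{c_0\varepsilon},\qquad\vartheta=\frac\pi2\Big(1-\frac1{\log L}\Big).$$

*Part 1: the profile.* Let $\psi_0$ be the probability density proportional to $\exp(-\cosh(\vartheta t/a))$. We have $|\exp(-\cosh(x+jy))|=\exp(-\cosh x\cos y)$ and $\cos\vartheta\ge1/\log L$. Therefore
$$\|\psi_0(\cdot+jb)\|_{L^1}\le C\log\log L\qquad(|b|\le a).$$
Let $\psi$ be the convolution of $\psi_0$ with the uniform density on $[-\ell/2,\ell/2]$. Then $\psi'(t)=(\psi_0(t+\ell/2)-\psi_0(t-\ell/2))/\ell$. Integration in the imaginary direction gives
$$\|\psi(\cdot+jb)-\psi\|_{L^1}\le\frac{Ca\log\log L}{\ell}\le\eta\qquad(|b|\le a), \tag{11}$$
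where we take $\ell$ to be a sufficiently large constant multiple of $L\log\log L$. Define
$$T=\ell+\frac{2a}\vartheta\log(4L)=\frac2\pi L\log L+O(L\log\log L).$$
The mass of $\psi$ outside $[-T/2,T/2]$ is at most $C\int_{\log4L}^\infty\exp(-e^x/2)\,dx\le C\varepsilon^2$.

*Part 2: the rule.* Put $\theta(t)=\int_{-\infty}^{t-T/2}\psi$. Divide $[0,T)$ into finitely many cells of length at most $\varepsilon^6$. On each cell, let $\sigma_\uparrow=1$ on an initial interval whose length is the integral of $\theta$ over the cell, and let $\sigma_\uparrow=0$ on the remainder. Let $\sigma_\downarrow=1-\sigma_\uparrow$.

Let $\sigma$ follow this rule, and extend it by 0 to $t<0$. Let $\bar\sigma$ be obtained by replacing the two patterns by $\theta$ and $1-\theta$. Let $\chi$ be obtained by replacing each pattern by a single jump at its midpoint. These midpoints are at least $T$ apart, so the tail bound gives $|\bar\sigma-\chi*\psi|\le C\varepsilon^2$.

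The function $d=\sigma-\bar\sigma$ is bounded by 1 and has a primitive bounded by $\varepsilon^6$. To estimate $\langle dv,w\rangle$, split $v$ and $w$ at the frequency $|\omega|=\varepsilon^{-4}$. Integration by parts bounds the term with two low frequency factors by $2\varepsilon^2\|v\|\|w\|$. The remaining terms total at most $2\varepsilon^2\|v\|_{1/2}\|w\|_{1/2}$. Therefore
$$\|(\sigma-\chi*\psi)v\|_{-1/2}\le C\varepsilon^2\|v\|_{1/2}. \tag{12}$$

The function $\chi*\psi$ is holomorphic for $|\operatorname{Im}t|<\pi a/(2\vartheta)$. By (11), its values on $|\operatorname{Im}t|\le a$ lie within $\eta$ of $[0,1]$. Thus Lemma 6 applies to $q=r_0+\tau(r_1-r_0)\chi*\psi$ for every $\tau\in[0,1]$. Put $\Delta=(r_1-r_0)\sigma$. For small $\varepsilon$, Lemma 6 and (12) give
$$\|\varepsilon\dot v+(r_0+\tau\Delta)v-Gv\|\ge\tfrac12c_0\varepsilon\|v\|\qquad(v\in\mathcal D,\ \tau\in[0,1]). \tag{13}$$

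*Part 3: stability.* We use a homotopy argument, as in Megretski and Rantzer (1997). By Lemma 1, the loop in mode 0 is internally stable. Hence $H=(\varepsilon s+r_0-G)^{-1}$ and $GH$ are stable and strictly proper, and $Hf\in\mathcal D$ for $f\in L^2$. Taking $v=Hf$ in (13) gives $\|(I+\tau\Delta H)f\|\ge\frac12c_0\varepsilon\|Hf\|$. Since $\Delta$ is bounded,
$$\|f\|\le\frac C\varepsilon\|(I+\tau\Delta H)f\| .$$
These operators preserve $L^2[t_0,\infty)$ for every $t_0$, and the operator at $\tau=0$ is the identity. By the method of continuity, $I+\Delta H$ is invertible on this space, with inverse of norm at most $C/\varepsilon$.

The switched loop is the mode 0 loop driven by the input $f=-\Delta u$. For a solution starting at $t_0$, this input solves the Volterra equation $(I+\Delta H)f=-\Delta u_{\rm free}$, where $u_{\rm free}$ is the free response in mode 0. By uniqueness, $f$ is the $L^2$ solution of this equation. Since the mode 0 state matrix is Hurwitz, the closed-loop state $z$ satisfies
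$$\int_{t_0}^\infty|z(t)|^2dt\le C_{G,\varepsilon}|z(t_0)|^2,$$
with a constant independent of $t_0$. For a linear system with bounded coefficients, this implies exponential stability (Datko, 1972). ∎

Theorems 1 and 2 together give the following result.

**Corollary 2.** *For the controller (2), the infimum $T^*(\varepsilon)$ of the lengths of rules which are safe for $\mathcal N_\varepsilon$ satisfies*
$$\lim_{\varepsilon\to0}\frac{\varepsilon\,T^*(\varepsilon)}{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}=\frac2\pi .$$

**Remark 1.** The limit does not depend on $r_0$ or $r_1$. Also, Theorem 1 does not require the controller modes to be NI. Hence no fixed controller satisfying Assumptions I and II improves the constant, whatever its order or number of modes.

**Remark 2.** Theorem 1 does not cover state-dependent switching or controllers redesigned for each $\varepsilon$. Its proof uses plants of unbounded order and changeovers repeated after short rests. In Theorem 2, we have not tried to minimize the number of switches.

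## 5. Illustrative Example

Theorem 2 relies on the time invariance of the plant. To see that this restriction is needed, consider the switched mass-spring system
$$\dot y=2\varepsilon\varsigma p,\qquad\dot p=-\varepsilon\varsigma(2y-u),\qquad\varsigma(t)\in\{1,-1\}, \tag{14}$$
written in the original time. Both modes have the transfer function $2\varepsilon^2/(s^2+4\varepsilon^2)$, which belongs to $\mathcal N_\varepsilon$. The common storage function $V=y^2+p^2$ satisfies $\dot V=u\dot y$, so (14) is switched NI for every switching signal $\varsigma$. With the controller (2), both closed-loop storage functions $y^2+p^2+r_iu^2/2-uy$ are positive definite, as required by Shi et al. (2023).

The classical mechanism of parametric resonance nevertheless destabilizes this loop under every rule.

**Theorem 3.** *Consider the plant (14) and the controller (2). For small $\varepsilon$ and every changeover rule, of any length, there are a signal $\sigma$ following the rule and a switching signal $\varsigma$ for which the closed loop has an exponentially growing solution.*

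*Proof.* In scaled time, the plant is $\dot y=2\varsigma p$, $\dot p=-\varsigma(2y-u)$. Put $w_i=(1-1/(2r_i))^{1/2}$. Let each rest in mode $i$ last $\pi/(4w_i)$, with $\varsigma=1$.

During a rest, the loop is a singularly perturbed linear system with a stable fast variable $u$. Its reduced system is $\dot y=2p$, $\dot p=-2w_i^2y$, with $u=y/r_i$. As $\varepsilon\to0$, its solutions at each fixed positive time tend to those of the reduced system (Kokotović et al., 1986). Thus the transition map over the rest tends to
$$(y,p,u)\mapsto\Big(\frac p{w_i},\,-w_iy,\,\frac p{w_ir_i}\Big). \tag{15}$$

Suppose first that the plant state is held constant during the changeovers. Since $r_\sigma>1$, a changeover then acts as $(y,p,u)\mapsto(y,p,b_1u+b_2y)$ with $|b_1|,|b_2|\le1$, whatever the rule. The map (15) does not depend on $u$. Hence the transition matrix over a full cycle, starting with a changeover, converges as $\varepsilon\to0$, uniformly over all rules. The limit has eigenvalues $-w_1/w_0$, $-w_0/w_1$ and $0$. Since $w_0\ne w_1$, the spectral radius exceeds 1 for small $\varepsilon$ and all rules.

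Now fix $\varepsilon$ and the rule. On each interval of a changeover where $\sigma$ is constant, let $\varsigma$ alternate between $1$ and $-1$ on $2n$ equal subintervals. The two plant vector fields have average zero. By the Lie product formula, the transition matrix tends to that of the held plant as $n\to\infty$. The spectral radius over a cycle therefore exceeds 1 for some finite $n$. Repeating this cycle gives the required solution. ∎

## 6. Conclusion

We have studied how far the condition of nonincreasing storage functions can be relaxed in single-input single-output linear NI loops with time-dependent switching. For time-invariant NI plants with gain at most one on $[0,\varepsilon]$, the two-mode controller (2) can raise and lower its DC gain indefinitely. The time required for each changeover is asymptotic to $(2/\pi)\,\varepsilon^{-1}\log(1/\varepsilon)\log\log(1/\varepsilon)$, and no fixed controller satisfying Assumptions I and II is asymptotically faster. For switched NI plants and small $\varepsilon$, no changeover rule for the controller (2) guarantees stability.

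## References

Datko, R. (1972). Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3, 428–445.

Elgart, A. and Hagedorn, G.A. (2012). A note on the switching adiabatic theorem. arXiv:1204.2318.

Freedman, M. and Zames, G. (1968). Logarithmic variation criteria for the stability of systems with time-varying gains. *SIAM J. Control*, 6, 487–507.

Hespanha, J.P. and Morse, A.S. (2002). Switching between stabilizing controllers. *Automatica*, 38, 1905–1917.

Khong, S.Z. and Lanzon, A. (2025). Feedback stability analysis via frequency dependent constraints. *IEEE Trans. Automat. Control*, 70(2).

Kokotović, P.V., Khalil, H.K., and O'Reilly, J. (1986). *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press.

Kurawa, S., Bhowmick, P., and Lanzon, A. (2021). Negative imaginary theory for a class of linear time-varying systems. *IEEE Control Systems Letters*, 5(3).

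Lanzon, A. and Petersen, I.R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Trans. Automat. Control*, 53, 1042–1046.

Liberzon, D. (2003). *Switching in Systems and Control*. Birkhäuser.

Malioutov, D.M., Johnson, J.K., and Willsky, A.S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.*, 7, 2031–2064.

Manley, J.M. and Rowe, H.E. (1956). Some general properties of nonlinear elements, Part I: General energy relations. *Proc. IRE*, 44, 904–913.

Martinez, A. (1994). Precise exponential estimates in adiabatic theory. *J. Math. Phys.*, 35, 3889–3915.

Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42, 819–830.

Nenciu, G. (1993). Linear adiabatic theory: Exponential estimates. *Commun. Math. Phys.*, 152, 479–496.

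Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Shi, K. and Manchester, I.R. (2026). Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping. arXiv:2605.06097.

Shi, K., Petersen, I.R., and Vladimirov, I.G. (2023). Nonlinear negative imaginary systems with switching. arXiv:2304.00694.

Sugihara, M. (1997). Optimality of the double exponential formula: functional analysis approach. *Numer. Math.*, 75, 379–395.

Takahasi, H. and Mori, M. (1974). Double exponential formulas for numerical integration. *Publ. RIMS Kyoto Univ.*, 9, 721–741.

Xiong, J., Petersen, I.R., and Lanzon, A. (2010). A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems. *IEEE Trans. Automat. Control*, 55, 2342–2347.
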